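# A Short Convergence Proof for Multitask Sparse Maximum Entropy Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask feature and kernel selection by maximum entropy discrimination leads to a concave program that can be solved by repeatedly maximizing a quadratic lower bound. Jebara (2011) showed that this iteration reaches relative error $\varepsilon$ within $\lceil\log(1/\varepsilon)/\log\min(1+1/\alpha,2)\rceil$ steps, where $\alpha$ is the sparsity parameter. A short, self-contained proof is given with the same hypotheses and the same constant. One scalar identity yields both the quadratic bound and the estimate of its curvature. The rate then follows by evaluating the bound at a single feasible point, without dual programs or matrix inverses. A separate argument treats the task-by-task form of the algorithm, which the original proof does not cover, and gives a count of the same order with a larger constant.

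**Keywords:** multitask learning, kernel selection, maximum entropy, variational bounds, sequential quadratic programming, linear convergence

## 1. Introduction

Related prediction problems often depend on the same few features or kernels. Selecting these jointly lets the problems share data, but it also turns many small optimizations into one large one. Jebara (2011) bounded the price of this coupling in the maximum entropy discrimination (MED) framework. His main theorem says that a given relative accuracy is reached after a number of quadratic programs that is independent of the data, the kernels and the number of tasks.

The original proof has four stages. It derives a quadratic lower bound on the objective. It builds a quadratic upper bound. It compares the two Hessians through a transcendental ratio whose maximum is asserted without derivation. Finally, it compares the constrained maxima of the two bounds by dualizing three quadratic programs, using the inverses of Hessians that may be singular.

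This article replaces the last three stages with a scalar lemma and one chain of inequalities. The point is that the slope $s$ and the curvature coefficient $\mathcal G$ of the bound at a vector $\mathbf v$ satisfy

$$1+\mathcal G\|\mathbf v\|^2=2s+2\mathcal G\log\alpha .$$

The constant $\max(\alpha+1,2)$, and its change of form at $\alpha=1$, can be read from this formula.

Section 2 reviews earlier work and identifies the borrowed ideas. Section 3 states the optimization problem. Section 4 describes the iteration and the scope of the results, and Section 5 concludes. Appendices A and B contain the complete proof. Appendix C, which that proof does not use, treats task-by-task updates.

## 2. Previous Work

The argument draws on three areas: MED, bounds on the logistic function, and the analysis of surrogate optimization.

MED was introduced by Jaakkola et al. (1999) and extended to feature selection (Jebara and Jaakkola, 2000) and to multiple tasks (Jebara, 2004). The closest work is Jebara (2011). Theorems 1 and 2 below are his and keep his numbering. Lemma 3 below is the scalar inequality asserted inside the proof of his Lemma 3. Quadratic bounds for general partition functions were later developed by Jebara and Choromanska (2012).

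The scalar quadratic bound on the logistic function, and its proof by concavity in the squared argument, are due to Jaakkola and Jordan (2000). It is the best tangent quadratic bound (de Leeuw and Lange, 2009; Anceschi et al., 2024). Appendix A rederives it. That appendix uses the same ingredients as Jebara's proof of Theorem 1, but applies them in one dimension.

Evaluating a surrogate on the segment between the iterate and an optimum is a standard device (Nesterov, 2013; Mairal, 2013). Linear rates for successive quadratic models without ordinary strong convexity were obtained by Karimireddy et al. (2018) and by Lee and Wright (2019). The former compare quadratic models over a convex domain, and their comparison could replace Jebara's duality argument. Such general results take the curvature constants as hypotheses, so they leave the other three stages in place. Here the curvature constant comes from an identity, and the segment argument is applied directly to each term of the objective. Appendix C follows the usual plan for cyclic methods, which charges the drift of the gradient to the progress made during a pass (Luo and Tseng, 1993; Beck and Tetruashvili, 2013). None of the cited results is assumed in the proofs.

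## 3. Multitask Kernel Selection

There are $M$ tasks and $D$ Mercer kernels $k_1,\dots,k_D$. Task $m$ has examples $(\mathbf x_{m,t},y_{m,t})$ with $y_{m,t}\in\{\pm1\}$ for $t=1,\dots,T_m$. Let $H_d\succeq\mathbf 0$ be the block diagonal matrix whose $m$'th block has entries $y_{m,t}y_{m,\tau}k_d(\mathbf x_{m,t},\mathbf x_{m,\tau})$. Fix $\alpha\ge0$ and $C>0$, and define

$$f(z)=\log(\alpha+e^z),\qquad g(\mathbf u)=f\!\left(\tfrac12\|\mathbf u\|^2\right),\qquad \kappa=\max(\alpha+1,2).$$

The derivative $f'(z)=1/(1+\alpha e^{-z})$ is nondecreasing and lies in $(0,1]$. In particular, $f$ is convex. The MED problem is to maximize

$$J(\boldsymbol\lambda)=D\log(\alpha+1)+\boldsymbol\lambda^\top\mathbf 1-\sum_{d=1}^D g\big(H_d^{1/2}\boldsymbol\lambda\big)$$

over the compact convex set

$$\Lambda=\Big\{\boldsymbol\lambda:\ 0\le\lambda_{m,t}\le C\ \ \forall m,t,\quad \textstyle\sum_t y_{m,t}\lambda_{m,t}=0\ \ \forall m\Big\}.$$

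Let $\boldsymbol\lambda^*$ be a maximizer. Note that $\mathbf 0\in\Lambda$ and $J(\mathbf 0)=0$.

## 4. Sequential Quadratic Programming

To a vector $\mathbf v$ attach the scalars

$$z=\tfrac12\|\mathbf v\|^2,\qquad \xi=\log\alpha-z,\qquad s=f'(z)=\frac1{1+e^{\xi}},\qquad \mathcal G=\frac{\tanh(\xi/2)}{2\xi}\ge0 .$$

The limiting values are $\mathcal G=1/4$ when $\xi=0$, and $s=1$, $\mathcal G=0$ when $\alpha=0$. For $\alpha>0$, the formula $\tanh(\xi/2)=(e^\xi-1)/(e^\xi+1)$ gives the identity on which the proof rests:

$$2\mathcal G\xi\;=\;1-2s\;=\;s\,(e^\xi-1).\tag{1}$$

Define the quadratic function

$$q(\mathbf u\,|\,\mathbf v)=g(\mathbf v)+s\,\mathbf v^\top(\mathbf u-\mathbf v)+\tfrac12(\mathbf u-\mathbf v)^\top\big(I+\mathcal G\mathbf v\mathbf v^\top\big)(\mathbf u-\mathbf v).$$

Theorem 1 shows that $g(\mathbf u)\le q(\mathbf u\,|\,\mathbf v)$. Consequently

$$L(\boldsymbol\lambda\,|\,\tilde{\boldsymbol\lambda})=D\log(\alpha+1)+\boldsymbol\lambda^\top\mathbf 1-\sum_{d=1}^D q\big(H_d^{1/2}\boldsymbol\lambda\,\big|\,H_d^{1/2}\tilde{\boldsymbol\lambda}\big)$$

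is a lower bound on $J(\boldsymbol\lambda)$ that is exact at $\tilde{\boldsymbol\lambda}$. The iteration is

$$\boldsymbol\lambda_0=\mathbf 0,\qquad \boldsymbol\lambda_{i+1}\in\arg\max_{\boldsymbol\lambda\in\Lambda}L(\boldsymbol\lambda\,|\,\boldsymbol\lambda_i).\tag{2}$$

This is the algorithm as Jebara (2011, Appendix B) specifies and analyzes it, and $L(\cdot\,|\,\boldsymbol\lambda_i)$ is his $L_i$. As there, no early stopping is applied. Theorem 2 recovers his iteration count exactly, for all $\alpha\ge0$ and $\varepsilon\in(0,1)$.

The pseudocode printed as Algorithm 1 in that article differs from Equation 2 when $M>1$. It visits the tasks in turn, refreshes the bound, and maximizes over the multipliers of one task. The rank-one terms in $L$ couple the tasks, so such a pass need not produce the joint maximizer, and the original proof does not apply to it. Theorem 4 shows that $\lceil7\kappa\log(1/\varepsilon)\rceil$ passes suffice. The sharper count of Theorem 2 is not proved for this variant, either here or in the original article.

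## 5. Discussion

The convergence theorem reduces to one comparison: the curvature $1+\mathcal G\|\mathbf v\|^2$ of the bound is at most $\kappa$ times the slope $s$. Equation 1 gives this comparison directly. For $\alpha>0$ its constant cannot be lowered, since the ratio equals $\alpha+1$ at $\mathbf v=\mathbf 0$ and tends to $2$ as $\|\mathbf v\|\to\infty$.

Appendices A and B use neither the polyhedral form of $\Lambda$ nor the block structure of $H_d$. They apply unchanged to any compact convex set containing the origin, any linear term and any positive semidefinite matrices, singular or not. This includes the multitask kernel regression and graph structure programs of Jebara (2011, Sections 9 and 12). Whether task-by-task updates attain the exact count of Theorem 2 is left open.

## Appendix A. The Quadratic Bound

**Theorem 1** *For all $\alpha\ge0$ and all vectors $\mathbf u,\mathbf v$, we have $g(\mathbf u)\le q(\mathbf u\,|\,\mathbf v)$, with equality at $\mathbf u=\mathbf v$.*

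**Proof** The two sides coincide if $\mathbf u=\mathbf v$ or $\alpha=0$, so let $\alpha>0$. The function $\psi(r)=\log(2\cosh(\sqrt r/2))$ is concave on $[0,\infty)$. Indeed, $\psi'(r)=\tanh(\sqrt r/2)/(4\sqrt r)$ decreases, because $\tanh$ is concave on $[0,\infty)$ and vanishes at $0$. Since $f(x)=\frac12(x+\log\alpha)+\psi\big((\log\alpha-x)^2\big)$ and $\psi'(\xi^2)=\mathcal G/2$, every $t\in\mathbb R$ satisfies

$$f(z+t)-f(z)\;\le\;\frac t2+\frac{\mathcal G}2\big((\xi-t)^2-\xi^2\big)\;=\;st+\frac{\mathcal G}2t^2,$$

where the equality is Equation 1. Take $\boldsymbol\delta=\mathbf u-\mathbf v$ and $t=\mathbf v^\top\boldsymbol\delta$. As $f'\le1$,

$$g(\mathbf u)=f\big(z+t+\tfrac12\|\boldsymbol\delta\|^2\big)\;\le\; f(z+t)+\tfrac12\|\boldsymbol\delta\|^2\;\le\; q(\mathbf u\,|\,\mathbf v).\qquad\blacksquare$$

## Appendix B. Convergence of the Iteration

**Theorem 2** *For any $\alpha\ge0$ and $\varepsilon\in(0,1)$, the iterates of Equation 2 satisfy $J(\boldsymbol\lambda_i)\ge(1-\varepsilon)J(\boldsymbol\lambda^*)$ whenever*

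$$i\ \ge\ \left\lceil\frac{\log(1/\varepsilon)}{\log\min\left(1+\frac1\alpha,\,2\right)}\right\rceil ,$$

*where the minimum is read as $2$ if $\alpha=0$.*

**Proof** Take any $\mathbf u,\mathbf v$ and put $\boldsymbol\delta=\mathbf u-\mathbf v$. Apply, in order, the Cauchy–Schwarz inequality, Lemma 3 below, and the convexity of $f$:

$$\begin{aligned}
q\big(\mathbf v+\boldsymbol\delta/\kappa\,\big|\,\mathbf v\big)-g(\mathbf v)
&\le\frac s\kappa\,\mathbf v^\top\boldsymbol\delta+\frac{1+\mathcal G\|\mathbf v\|^2}{2\kappa^2}\|\boldsymbol\delta\|^2\\
&\le\frac s\kappa\Big(\mathbf v^\top\boldsymbol\delta+\tfrac12\|\boldsymbol\delta\|^2\Big)
=\frac{f'(z)}\kappa\Big(\tfrac12\|\mathbf u\|^2-z\Big)
\le\frac{g(\mathbf u)-g(\mathbf v)}\kappa .
\end{aligned}$$

Sum this over $d$ with $\mathbf u=H_d^{1/2}\boldsymbol\lambda^*$ and $\mathbf v=H_d^{1/2}\boldsymbol\lambda_i$. The point $\bar{\boldsymbol\lambda}=\boldsymbol\lambda_i+(\boldsymbol\lambda^*-\boldsymbol\lambda_i)/\kappa$ lies in $\Lambda$, so Theorem 1, Equation 2 and the summed inequality give

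$$J(\boldsymbol\lambda_{i+1})\ \ge\ L(\boldsymbol\lambda_{i+1}\,|\,\boldsymbol\lambda_i)\ \ge\ L(\bar{\boldsymbol\lambda}\,|\,\boldsymbol\lambda_i)\ \ge\ J(\boldsymbol\lambda_i)+\frac{J(\boldsymbol\lambda^*)-J(\boldsymbol\lambda_i)}{\kappa}.$$

Since $J(\boldsymbol\lambda_0)=0$, induction yields $J(\boldsymbol\lambda^*)-J(\boldsymbol\lambda_i)\le(1-1/\kappa)^iJ(\boldsymbol\lambda^*)$. The count follows from $(1-1/\kappa)^{-1}=\min(1+1/\alpha,2)$. $\blacksquare$

**Lemma 3** *For all $\alpha\ge0$ and all $\mathbf v$, we have $1+\mathcal G\|\mathbf v\|^2\le\kappa s$.*

**Proof** For $\alpha=0$ the claim is $1\le2$. Otherwise $\|\mathbf v\|^2=2\log\alpha-2\xi$, and Equation 1 gives

$$1+\mathcal G\|\mathbf v\|^2=2s+2\mathcal G\log\alpha=s\left(2+\frac{e^\xi-1}{\xi}\log\alpha\right).$$

The quotient $(e^\xi-1)/\xi=\int_0^1e^{r\xi}\,dr$, equal to $1$ at $\xi=0$, is positive and increasing in $\xi$. If $\alpha\le1$, the bracket is therefore at most $2$. If $\alpha>1$, then $\xi\le\log\alpha$ bounds it by $2+(\alpha-1)=\alpha+1$. $\blacksquare$

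## Appendix C. Task-by-Task Updates

A *pass* from $\boldsymbol\mu_0\in\Lambda$ produces $\boldsymbol\mu_1,\dots,\boldsymbol\mu_M$, where $\boldsymbol\mu_m$ maximizes $L(\cdot\,|\,\boldsymbol\mu_{m-1})$ over the points of $\Lambda$ that agree with $\boldsymbol\mu_{m-1}$ outside task $m$. This is step 3 of the pseudocode in Jebara (2011).

**Theorem 4** *Every pass satisfies*

$$J(\boldsymbol\lambda^*)-J(\boldsymbol\mu_M)\le\Big(1-\frac1{7\kappa}\Big)\big(J(\boldsymbol\lambda^*)-J(\boldsymbol\mu_0)\big).$$

*Hence $\lceil7\kappa\log(1/\varepsilon)\rceil$ passes from $\mathbf 0$ reach an objective value of at least $(1-\varepsilon)J(\boldsymbol\lambda^*)$, for any number of tasks.*

**Proof** Let $\Delta=J(\boldsymbol\mu_M)-J(\boldsymbol\mu_0)$. For each $d$, with that index suppressed, put

$$\mathbf v_m=H_d^{1/2}\boldsymbol\mu_m,\qquad \boldsymbol\delta=\mathbf v_M-\mathbf v_0,\qquad \mathbf w=H_d^{1/2}(\boldsymbol\lambda^*-\boldsymbol\mu_0),\qquad s_m=f'\big(\tfrac12\|\mathbf v_m\|^2\big).$$

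Choose $k\in\{0,\dots,M\}$ with $\|\mathbf v_k\|$ largest, and let $\sigma=s_k=\max_m s_m$. A superscript $(m)$ denotes the block of task $m$. Since $H_d^{1/2}$ is block diagonal, step $m$ changes only block $m$, and changes it by $\boldsymbol\delta^{(m)}$. Thus $\mathbf v_{m-1}^{(m)}=\mathbf v_0^{(m)}$, and $\|\mathbf v_m-\mathbf v_n\|\le\|\boldsymbol\delta\|$ for all $m,n$.

We bound $\Delta$ from below in two ways. First, expand $L(\cdot\,|\,\boldsymbol\mu_{m-1})$ about its constrained maximizer $\boldsymbol\mu_m$. The linear term in the direction of $\boldsymbol\mu_{m-1}$ is nonpositive, and the Hessian is at most $-\sum_dH_d$. By Theorem 1, step $m$ therefore raises $J$ by at least $\frac12\sum_d\|\boldsymbol\delta^{(m)}\|^2$. Summing over $m$ gives

$$\sum_d\|\boldsymbol\delta\|^2\le2\Delta .\tag{3}$$

Second, $\Lambda$ is a product over tasks, so at step $m$ it is feasible to move block $m$ a fraction $1/(2\kappa)$ of the way to $\boldsymbol\lambda^*$. Evaluate $L(\cdot\,|\,\boldsymbol\mu_{m-1})$ there, bound each curvature by $\kappa\sigma$ using Lemma 3, and sum over $m$:

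$$2\kappa\Delta\ \ge\ \mathbf 1^\top(\boldsymbol\lambda^*-\boldsymbol\mu_0)-\sum_d\Big(\sum_m s_{m-1}\big\langle\mathbf v_0^{(m)},\mathbf w^{(m)}\big\rangle+\frac\sigma4\|\mathbf w\|^2\Big).\tag{4}$$

Next, the convexity of $f$ gives the first inequality below. Theorem 1 and Lemma 3 at $\mathbf v_k$ give the second, using $\sigma\le1$ and $2\mathbf v_k^\top(\mathbf v_0-\mathbf v_k)\le\|\mathbf v_0\|^2-\|\mathbf v_k\|^2$:

$$\begin{aligned}
g(\mathbf v_0+\mathbf w)&\ge g(\mathbf v_k)+\tfrac\sigma2\big(\|\mathbf v_0+\mathbf w\|^2-\|\mathbf v_k\|^2\big),\\
g(\mathbf v_0)&\le g(\mathbf v_k)+\tfrac\sigma2\big(\|\mathbf v_0\|^2-\|\mathbf v_k\|^2\big)+\tfrac\kappa2\|\boldsymbol\delta\|^2 .
\end{aligned}$$

Subtract these, sum over $d$, and combine with Equation 4:

$$J(\boldsymbol\lambda^*)-J(\boldsymbol\mu_0)\le2\kappa\Delta+\sum_d\Big(\sum_m(s_{m-1}-\sigma)\big\langle\mathbf v_0^{(m)},\mathbf w^{(m)}\big\rangle-\frac\sigma4\|\mathbf w\|^2+\frac\kappa2\|\boldsymbol\delta\|^2\Big).\tag{5}$$

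It remains to control the drift $\sigma-s_m$. Let $S(r)=f'(r^2/2)$, so that $S'=rS(1-S)$. For $0\le r\le\|\mathbf v_k\|$ we have $S\le\sigma$, $S(1-S)\le\frac14$ and $1-S\le\alpha e^{-r^2/2}$. Since $r^4e^{-r^2/2}\le16/e^2<4$, it follows that

$$(rS')^2\le\tfrac14\sigma\alpha\,r^4e^{-r^2/2}\le\sigma\alpha .$$

Integrating $rS'$ from $\|\mathbf v_m\|$ to $\|\mathbf v_k\|$ gives $\|\mathbf v_m\|(\sigma-s_m)\le\sqrt{\sigma\alpha}\,\|\boldsymbol\delta\|$. Also $\|\mathbf v_0\|\le\|\mathbf v_m\|+\|\boldsymbol\delta\|$ and $\sigma-s_m\le\sqrt\sigma$. Hence, for every $m$,

$$\|\mathbf v_0\|(\sigma-s_m)\le(\sqrt\alpha+1)\sqrt\sigma\,\|\boldsymbol\delta\|\le\sqrt{2\kappa\sigma}\,\|\boldsymbol\delta\| .$$

By the Cauchy–Schwarz inequality, the sum over $m$ in Equation 5 is then at most

$$\sqrt{2\kappa\sigma}\,\|\boldsymbol\delta\|\,\|\mathbf w\|\le2\kappa\|\boldsymbol\delta\|^2+\frac\sigma4\|\mathbf w\|^2 .$$

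Together with Equation 3, this yields

$$J(\boldsymbol\lambda^*)-J(\boldsymbol\mu_0)\le2\kappa\Delta+\frac{5\kappa}2\sum_d\|\boldsymbol\delta\|^2\le7\kappa\Delta,$$

which is the stated contraction. The count follows from $J(\mathbf 0)=0$ and $1-x\le e^{-x}$. $\blacksquare$
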